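# A Short Proof of the Greedy Guarantee for View Selection in OR View Graphs

Claude

*Autonomous unpublished manuscript*

## Abstract

A data warehouse answers queries faster by storing views, which consume disk space and maintenance time. Gupta and Mumick showed that in an OR view graph, where a view can be computed from any one of its children, greedy selection achieves a $1-1/e$ fraction of the optimal benefit in the following sense. Given a maintenance budget $S$, their inverted-tree greedy algorithm spends at most $2S$. It obtains that fraction of the benefit of every solution that costs no more than its own and contains no inverted tree set costing more than $S$.

In this article, we give a shorter proof of this theorem. The original proof rests on a partition lemma that accounts for the savings new views bring to views already selected. We ignore these savings and charge each view the fixed amount it costs in the optimal solution. The theorem then follows from the standard argument for a disk-space constraint and one further inequality. Costs may be arbitrary nonnegative reals. We also prove the disk-space guarantee for AND view graphs, provided that a shared subexpression is paid for at each use and reading a view costs no more than recomputing it. We show that this guarantee can fail if a shared subexpression is paid for only once.

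**Keywords:** Views, View Selection, Maintenance Cost, Greedy Algorithm.

## 1 Introduction

Analysts ask a data warehouse many related queries, and storing a few intermediate results can spare most of the work of answering them. The stored results are called *materialized views*. They occupy space and must be refreshed when the base data change. The *view-selection problem* asks which views reduce query time the most within a budget on one of these resources.

Gupta and Mumick [1] analyzed greedy algorithms for both resources. Under a disk-space constraint each view has a fixed price, and their guarantee for OR view graphs [1, Theorem 1] is an instance of the classical bound for budgeted coverage. The maintenance-cost constraint is more general, since one view can help to refresh another. The price of a view then depends on what else is stored, and adding a view can even lower the total cost. Their guarantee for this setting [1, Theorem 8] is the main theorem considered here. We restate it as Theorem 2, with the original hypotheses and constants.

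The only earlier proof we know partitions the optimal solution so that the marginal costs of the parts sum to at most the marginal cost of the whole. This requires tracking how each part changes the cost of the views already selected. We observe that the marginal cost of the whole is never needed. The optimal solution has its own maintenance plan, and following that plan on a part bounds the marginal cost of that part. These bounds are additive by definition, so the argument for fixed prices applies. That argument is standard, and we claim no improvement on it. Our contribution is the direct passage from it to the maintenance-cost theorem.

**Article Organization.** Section 2 defines the model. Section 3 treats OR view graphs under a disk-space constraint, and Section 4 proves the main theorem. Section 5 considers AND view graphs. Related work and concluding remarks follow. Appendix A proves two supplementary lemmas, neither of which is used in the proofs of Theorems 1 and 2.

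## 2 Problem Formulation

### 2.1 OR View Graphs

We use the model of [1]. All numerical parameters are nonnegative reals. The budget $S$ and the sizes of views are positive.

**Definition 1 (OR View Graph)** An *OR view graph* is a finite directed acyclic graph $G$. Its sinks form the set $L$ of *base relations*, which are always available. Its other nodes are *views*. Each node $v$ has a query frequency $f_v$ and a reading cost $R_v$. Each view also has a size $s_v$ and an update frequency $g_v$. Each edge has a query-cost and a maintenance-cost. □

Let $M$ be a set of materialized views. A query on a node $q$ can be answered from a node $u\in M\cup L$ along any path from $q$ to $u$, possibly of length zero. This costs $R_u$ plus the query-costs on the path. Let $Q(q,M)$ be the least such cost. The total query time is

$$\tau(M)=\sum_q f_q\,Q(q,M).$$

Adding views never increases $\tau$.

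### 2.2 Benefit of a Set of Views

The *benefit* of a set of views $C$ with respect to $M$ is $B(C,M)=\tau(M)-\tau(M\cup C)$. We write $B(C)$ for $B(C,\emptyset)$. The following is a form of the monotonicity property of [1].

**Observation 1** *Let $M$ and $O$ be sets of views in an OR view graph. For any partition of $O\setminus M$ into sets $T$,*

$$\tau(M)-\tau(O)\le\sum_T B(T,M).$$

**Proof:** A query that is cheaper under $O$ than under $M$ is answered, under $O$, from a view in some part $T$. Adding that part to $M$ saves at least as much on this query. Sum over the queries, weighted by their frequencies. ∎

## 3 View Selection Under a Disk-Space Constraint

Let $s(M)=\sum_{v\in M}s_v$ be the space occupied by $M$.

**Algorithm 1 Greedy Algorithm** [1]

> Start with $M=\emptyset$.
> **While** $s(M)<S$ and some view is not in $M$, add a view $v\notin M$ that maximizes $B(\{v\},M)/s_v$.
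> **Return** $M$. ◇

**Theorem 1** *Let $G$ be an OR view graph whose largest view has size $r$. The set $M^*$ returned by Algorithm 1 satisfies $s(M^*)\le S+r$. Moreover, $B(M^*)\ge(1-1/e)B(O)$ for every set of views $O$ with $s(O)\le s(M^*)$.*

**Proof:** The space bound follows from the stopping rule. Call $x=\tau(M)-\tau(O)$ the *gap* of the current set $M$. The gap starts at $B(O)$, never increases, and ends at $B(O)-B(M^*)$. We may therefore assume that it stays positive. Then $M^*$ omits some view, so $k=s(M^*)\ge S>0$.

Suppose a stage selects a view of benefit $b$ and size $c$. By Observation 1 and the greedy choice,

$$x\le\sum_{v\in O\setminus M}B(\{v\},M)\le\frac bc\,s(O)\le\frac bc\,k.$$

The new gap is thus $x-b\le(1-c/k)x\le e^{-c/k}x$. The sizes $c$ sum to $k$, so the final gap is at most $B(O)/e$. ∎

## 4 View Selection Under a Maintenance-Cost Constraint

### 4.1 Maintenance Costs

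For a view $v$, let $UC(v,M)$ be the least total maintenance-cost of a path from $v$ to a node of $M\cup L$ other than $v$. It cannot increase when $M$ grows. The total maintenance cost of $M$ and the *effective cost* of adding $C$ to $M$ are

$$U(M)=\sum_{v\in M}g_v\,UC(v,M),\qquad EU(C,M)=U(M\cup C)-U(M).$$

**EXAMPLE 1** Let views $v_1$ and $v_2$ each have an edge of maintenance-cost 0 to a view $u$, which has an edge of maintenance-cost 1 to a base relation. Let all update frequencies be 1. Then $U(\{v_1,v_2\})=2$, while $U(\{v_1,v_2,u\})=1$. So $U$ is neither additive nor monotone. □

### 4.2 Inverted-Tree Greedy Algorithm

**Definition 2 (Inverted Tree Set)** A set of views is an *inverted tree set* if one of its members is reachable in $G$ from all the others. Equivalently, in the transitive closure of $G$ it is spanned by a tree directed toward its root. □

A *candidate* for $M$ is an inverted tree set $T$, disjoint from $M$, with $B(T,M)>0$ and $EU(T,M)\le S$. Its *ratio* is $B(T,M)/EU(T,M)$, taken to be $+\infty$ if $EU(T,M)\le0$.

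**Algorithm 2 Inverted-Tree Greedy Algorithm** [1]

> Start with $M=\emptyset$.
> **While** $U(M)<S$ and $M$ has a candidate, add a candidate of largest ratio to $M$.
> **Return** $M$. ◇

This is Algorithm 4 of [1], with the maximum taken afresh at each stage and an explicit stop when no candidate remains. Section 4.3 shows that the convention for negative costs has no effect on the run.

**Theorem 2 (Main Theorem)** *Let $G$ be an OR view graph. The set $M^*$ returned by Algorithm 2 satisfies $U(M^*)\le2S$. Moreover,*

$$B(M^*)\ge(1-1/e)\,B(O)$$

*for every set of views $O$ such that $U(O)\le U(M^*)$ and $U(T)\le S$ for each inverted tree set $T\subseteq O$.*

**Proof:** Each stage starts below $S$ and adds at most $S$, so $U(M^*)\le2S$. The gap $x=\tau(M)-\tau(O)$ decreases from $B(O)$ to $B(O)-B(M^*)$, and we may again assume that it stays positive.

For each $v\in O$, fix a node of $O\cup L$ that attains $UC(v,O)$, and call it the *source* of $v$. Give $v$ the fixed price $w(v)=g_v\,UC(v,O)$. Extend $w$ additively to sets, so that $w(O)=U(O)$.

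Given the current set $M$, link each view of $O\setminus M$ to its source whenever that source is also in $O\setminus M$. Each view has one source and $G$ is acyclic, so the links form a forest. Its trees partition $O\setminus M$ into inverted tree sets, which we call *pieces*. If a piece $T$ is added to $M$, every view of $T$ finds its source in $T\cup M\cup L$, and no view of $M$ becomes more expensive. Hence

$$EU(T,M)\le w(T).\tag{1}$$

Since $T\subseteq O$, we also have $w(T)\le U(T)\le S$. So every piece of positive benefit is a candidate, and such a piece exists by Observation 1. The algorithm therefore stops only on reaching the budget, and $k=U(M^*)\ge S>0$.

Suppose a stage selects a set of benefit $b$ and effective cost $c$. If $c>0$, the greedy choice and (1) give $B(T,M)\le(b/c)\,w(T)$ for every piece $T$. By Observation 1,

$$x\le\sum_T B(T,M)\le\frac bc\,w(O)\le\frac bc\,k.$$

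Thus $b\ge cx/k$, which also holds trivially when $c\le0$. The new gap is $x-b\le(1-c/k)x\le e^{-c/k}x$. The effective costs $c$ sum to $k$, so the final gap is at most $B(O)/e$. ∎

### 4.3 Remarks on the Proof

**Comparison with the Original Proof.** The proof in [1] begins with a partition lemma [1, Lemma 5], which splits $O$ into inverted tree sets $O_i$ with $\sum_i EU(O_i,M)\le EU(O,M)$. The lemma is proved by writing each effective cost as a difference of two auxiliary set functions and treating the two separately. The argument then averages to find one good part, and invokes the further bounds $EU(O_i,M)\le U(O_i)$ and $EU(O,M)\le U(O)$. Finally, it divides the cost into $k$ units and takes a weighted sum of $k$ inequalities.

Inequality (1) replaces the partition lemma and both further bounds. Its proof uses nothing about the views of $M$ except that their costs do not rise. The pieces are disjoint from $M$ by construction, as the algorithm requires of the sets it examines. Costs are never divided into units, so they need not be integers.

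**Solutions Within the Budget.** The conclusion of Theorem 2 also holds for every $O$ with $U(O)\le S$, with no other hypothesis on $O$. Indeed, the hypotheses were used only to obtain $w(T)\le S$ and $w(O)\le k$. Here $w(T)\le w(O)\le S$, and then $S\le k$ as in the proof.

**Negative Effective Costs.** Algorithm 2 ranks a beneficial set of negative cost first. A literal evaluation of the quotient in the pseudocode of [1] would reject such a set. The following lemma shows that the question never arises during a run.

**Lemma 1** *If $M$ is the current set at any point of Algorithm 2, then $U(N)\ge U(M)$ for every set of views $N\supseteq M$.* ∎

By induction on the stages, the two rules have exactly the same runs, so Theorem 2 holds for both. We need Lemma 1 only for this equivalence, and its proof does account for the savings to $M$. The averaging step of [1] divides by effective costs and would need the same supplement under the literal rule. There, a footnote asserts without proof that negative costs do no harm.

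## 5 AND View Graphs

In an *AND view graph*, a view $v$ is computed from all of its children, at a cost $t_v$. The guarantee of Theorem 1 is stated for these graphs in [1, Theorem 3], with the proof omitted. Its validity depends on how shared work is counted. Definition 4 of [1] charges each operation in the evaluation of a query once, even if its result is used twice. Under that definition the guarantee can fail.

**EXAMPLE 2** Let $h\ge4$. A view $z$ is computed from a base relation at cost $h$. Views $a_1$ and $a_2$ are each computed from $z$, and $q$ is computed from $a_1$ and $a_2$, all at cost 0. Views $d_1$ and $d_2$ are each computed from the base relation at cost 1. Reading costs are 0. The query frequency is 1 at $q,d_1,d_2$ and 0 elsewhere. The views $q$ and $z$ have size $h+1$, the others have size 1, and $S=2$.

Either $a_i$ alone has benefit 0, since $z$ must still be computed for the other. The benefit per unit space is $h/(h+1)$ for $q$ and $z$, and 1 for each $d_i$. Algorithm 1 therefore returns $\{d_1,d_2\}$, with benefit 2. The set $\{a_1,a_2\}$ occupies the same space and has benefit $h$. □

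Suppose instead that a subexpression is paid for at each use:

$$Q(v,M)=\begin{cases}R_v&\text{if }v\in M\cup L,\\[2pt] t_v+\sum_{u\text{ child of }v}Q(u,M)&\text{otherwise.}\end{cases}\tag{2}$$

Suppose also that reading a view costs no more than recomputing it:

$$R_v\le t_v+\sum_{u\text{ child of }v}R_u\quad\text{for every view }v.\tag{3}$$

**Lemma 2** *Under (2) and (3), adding views never increases $\tau$, and $\tau(M)-\tau(O)\le\sum_{v\in O\setminus M}B(\{v\},M)$ for all sets of views $M$ and $O$.* ∎

**Theorem 3** *The conclusions of Theorem 1 hold for every AND view graph whose costs satisfy (2) and (3).*

**Proof:** The proof of Theorem 1 uses only the two properties of $\tau$ given by Lemma 2. ∎

## 6 Related Work

Harinarayan, Rajaraman, and Ullman [2] analyzed greedy view selection for data cubes. Gupta [3] extended the analysis to view graphs, and Gupta and Mumick [4] introduced the inverted-tree algorithm. The article [1] combines these last two works. The model, both algorithms, and the statements of Theorems 1 and 2 come from it. So does the idea of splitting an optimal solution along its maintenance forest, which is called the update graph there.

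The geometric decrease of the gap is classical. Nemhauser, Wolsey, and Fisher [5] proved the $1-1/e$ bound for monotone submodular functions with unit costs. Wolsey [6] and Khuller, Moss, and Naor [7] treated unequal costs. Young [8] gives a brief version, using a logarithmic potential, for a coverage algorithm with the stopping rule of Algorithm 1. Section 3 and the last paragraph of the proof of Theorem 2 follow this line of argument. These results assume additive costs, so they do not apply to $U$ as stated.

The closest argument to ours is that of Cellinese, D'Angelo, Monaco, and Velaj [9, Lemma 2], which builds on work of Cohen and Katzir [10]. In their problem, elements are assigned to bins that have opening costs. They group the missing elements of an optimal solution by bin and bound the sum of the groups' marginal costs by the budget. Inequality (1) applies the same kind of charging to maintenance forests of any depth, where total cost need not be monotone.

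Roy et al. [11] treat diminishing benefit in AND-OR graphs as a heuristic assumption that need not hold. Example 2 shows that it can fail, along with the greedy guarantee, even when each view has only one way of being computed. Zinchenko and Ponomaryov [12] survey later work on view selection.

## 7 Concluding Remarks

Maintenance costs vary with the selected set, but the analysis of the inverted-tree algorithm can use fixed prices taken from the solution it is compared with. The maintenance-cost theorem then has the same proof as the disk-space theorem, with trees in place of single views. Table 1 summarizes the cases covered. We have not addressed the results of [1] on indexes, on update costs in the objective function, or on general AND-OR view graphs.

| View graphs | Constraint | Resource used | Parts of $O\setminus M$ | Price of $v$ |
|---|---|---|---|---|
| OR | Disk space | At most $S+r$ | Single views | $s_v$ |
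| OR | Maintenance | At most $2S$ | Trees of source links | $g_v\,UC(v,O)$ |
| AND, under (2) and (3) | Disk space | At most $S+r$ | Single views | $s_v$ |

Table 1: In each case the factor is $1-1/e$, against the sets $O$ allowed by the corresponding theorem.

## References

[1] H. Gupta and I. S. Mumick, "Selection of views to materialize in a data warehouse," *IEEE Transactions on Knowledge and Data Engineering*, vol. 17, no. 1, 2005.

[2] V. Harinarayan, A. Rajaraman, and J. Ullman, "Implementing data cubes efficiently," in *Proc. of ACM SIGMOD*, 1996.

[3] H. Gupta, "Selection of views to materialize in a data warehouse," in *Proc. of ICDT*, 1997.

[4] H. Gupta and I. S. Mumick, "Selection of views to materialize under a maintenance cost constraint," in *Proc. of ICDT*, 1999.

[5] G. Nemhauser, L. Wolsey, and M. Fisher, "An analysis of approximations for maximizing submodular set functions I," *Mathematical Programming*, vol. 14, 1978.

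[6] L. Wolsey, "Maximising real-valued submodular functions: Primal and dual heuristics for location problems," *Mathematics of Operations Research*, vol. 7, no. 3, 1982.

[7] S. Khuller, A. Moss, and J. Naor, "The budgeted maximum coverage problem," *Information Processing Letters*, vol. 70, no. 1, 1999.

[8] N. E. Young, "MaxCoverageByGreedy," CS260 course notes, University of California, Riverside, 2004.

[9] F. Cellinese, G. D'Angelo, G. Monaco, and Y. Velaj, "Generalized budgeted submodular set function maximization," in *Proc. of MFCS*, 2018. arXiv:1808.03085.

[10] R. Cohen and L. Katzir, "The generalized maximum coverage problem," *Information Processing Letters*, vol. 108, no. 1, 2008.

[11] P. Roy, S. Seshadri, S. Sudarshan, and S. Bhobe, "Efficient and extensible algorithms for multi query optimization," in *Proc. of ACM SIGMOD*, 2000.

[12] S. Zinchenko and D. Ponomaryov, "The selection problem in multi-query optimization: A comprehensive survey," arXiv:2412.11828, 2024.

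## A Proofs of Lemmas

**Lemma 1** *If $M$ is the current set at any point of Algorithm 2, then $U(N)\ge U(M)$ for every set of views $N\supseteq M$.*

**Proof:** The claim holds for $M=\emptyset$. Assume it for $M$, and let the next stage select $C$, with benefit $b>0$ and effective cost $c\le S$. Suppose that some $N\supseteq M\cup C$ has $U(N)<U(M\cup C)$. Then $0\le U(N)-U(M)<c$.

Define sources, prices, and pieces as in Section 4.2, with $N$ in place of $O$. For $v\in M$, let $d(v)=g_v\,UC(v,M)-w(v)$. If the source of $v$ lies in $M\cup L$, then $d(v)=0$. Otherwise the source lies in exactly one piece, and adding that piece to $M$ lowers the cost of $v$ by $d(v)$. Including these savings in (1) and summing over the pieces gives

$$\sum_T EU(T,M)\le w(N\setminus M)-\sum_{v\in M}d(v)=U(N)-U(M)<c.$$

(This step reproves the inequality of [1, Lemma 5].)

Every term on the left is nonnegative by the induction hypothesis, and hence less than $c\le S$. So every piece is a candidate or has benefit 0. In either case $B(T,M)\le(b/c)\,EU(T,M)$. Since $N\supseteq M\cup C$, Observation 1 yields

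$$b\le\tau(M)-\tau(N)\le\frac bc\sum_T EU(T,M)<b,$$

a contradiction. ∎

**Lemma 2** *Under (2) and (3), adding views never increases $\tau$, and $\tau(M)-\tau(O)\le\sum_{v\in O\setminus M}B(\{v\},M)$ for all sets of views $M$ and $O$.*

**Proof:** All inductions proceed upward from the sinks. By (2), (3), and induction, $Q(q,M)\ge R_q$ for all $q$ and $M$. Next, let $M\subseteq M'$. The inequality $Q(q,M')\le Q(q,M)$ follows from this bound if $q\in M'\cup L$, and from (2) and induction otherwise. This proves the first claim.

For the second, we show by induction that

$$Q(q,M)-Q(q,O)\le\sum_{v\in O\setminus M}\bigl(Q(q,M)-Q(q,M\cup\{v\})\bigr).$$

Every term on the right is nonnegative. If $q\in M\cup L$, the left side is at most 0. If $q\in O\setminus M$, it equals the term for $v=q$. Otherwise $t_q$ cancels in every difference, and the inequality is the sum of the inequalities for the children of $q$. Multiplying by $f_q$ and summing over $q$ completes the proof. ∎
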